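# Limits of the Knapsack Decomposition for Perishable Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacko and Niño-Mora proposed to treat the Knapsack Problem for Perishable Items (KPPI) by transforming it into a 0-1 knapsack problem. We determine how far such transformations can go when the objective is the expected perishing cost. With two periods, a randomized polynomial-time transformation into one knapsack problem yields a $(1+\varepsilon)$-optimal decision. With three periods, approximation within $2^{N^{1-\delta}}$ is $\Sigma_2^p$-hard, where $N$ is the binary input length. Hence no polynomial-time transformation has even this guarantee unless the polynomial hierarchy collapses. The exact decision problem with a fixed horizon $T$ is complete for $\mathrm{NP}^{\mathrm C_{T-1}}$, where $\mathrm C_k$ is the $k$th level of the counting hierarchy. Finally, deterministic values computed item by item give an unbounded cost ratio for $T\ge2$, even if the capacity is raised from $W$ to $TW-1$. At capacity $TW$, explicit values do at least as well as the optimum for capacity $W$.

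## 1 Introduction

### 1.1 Motivating Problem: Promotion by a Knapsack Solver

A retailer decides daily which perishable products to put in a small promotion space. Jacko and Niño-Mora [10] suggest giving each product a value, its marginal productivity index (MPI), and letting a knapsack solver fill the space. This is optimal when one period remains, and it performs well in their experiments. We ask what could be guaranteed by better values, or by any other use of the solver.

### 1.2 The Model and Knapsack Problem Literature

The KPPI was introduced in [10] as a link between the NP-hard knapsack problem and the PSPACE-hard restless bandit problem. It was developed further in [8, 9]. We know of no published complexity lower bound for it beyond NP-hardness, and NP-hardness is no obstacle to a method that solves knapsack problems exactly.

Stronger bounds are known for other models. Two-stage stochastic programs are #P-hard [5], and counting upper bounds for two-stage combinatorial problems appear in [4]. Several probabilistic planning problems are $\mathrm{NP}^{\mathrm{PP}}$-complete [15]. Bilevel knapsack problems [2] and multistage robust problems [7], which have an explicit opponent, are complete for levels of the polynomial hierarchy. The KPPI has only independent items and one inequality per period.

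### 1.3 Bandit Problem Literature

General restless bandits are PSPACE-hard [17], and a cost-minimizing variant is PSPACE-hard to approximate [21]. These reductions use the internal states of the bandits to simulate a machine, whereas a perishable item can only age or disappear. In a partially observed bandit model, every index policy is known to be suboptimal on some instance [16]. We measure the weakness of indices by the extra capacity needed to repair it, in the spirit of resource augmentation [12].

### 1.4 Paper Overview

Section 2 states the results, and Sections 3–5 prove them. Our contributions are (1) the last horizon, two, at which an approximate transformation exists, (2) the exact complexity of every fixed horizon, which shows that exact transformations stop at horizon one, and (3) the exact capacity, $TW$, at which item-by-item values acquire a guarantee. The limits on transformations in (1) and (2) assume that the polynomial hierarchy does not collapse. Result (3) is unconditional.

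All ratios concern the expected perishing cost, not the revenue from sales. The lower bounds are worst-case statements, and they use large weights or small probabilities.

## 2 Knapsack Problem for Perishable Items

There are $I$ items and an integer capacity $W$. Item $i$ has a positive integer weight $w_i\le W$, a deadline $T_i$, a cost $c_i>0$, and probabilities $0\le p_i<q_i\le1$. The horizon is $T=\max_iT_i$. All data are rational and written in binary, with total length $N$. For a set $S$ we write $w(S)=\sum_{i\in S}w_i$, and likewise for other quantities.

An item is *available* at epoch $s<T_i$ if it has not disappeared. At each epoch $s=0,\dots,T-1$, a policy selects available items of total weight at most $W$. Each available item then independently survives the period, with probability $p_i$ if selected and $q_i$ otherwise. An item that survives $T_i$ periods perishes at cost $c_i$. A discount factor $\beta$ is absorbed by replacing $c_i$ with $\beta^{T_i}c_i$.

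Let $V^*$ be the least expected cost. It is attained by a deterministic policy. Let $V(A)$ be the least expected cost of a policy whose first selection is $A$.

### 2.1 Transformations into the Knapsack Problem

A *$\rho$-transformation* is a randomized polynomial-time algorithm that may obtain, for free, optimal solutions of any 0-1 knapsack problems it constructs. With probability at least $2/3$ it must return a first selection $A$ with $V(A)\le\rho V^*$.

**Proposition 2.1 (Approximation).**

(a) *Let $T=2$ and $0<\varepsilon,\alpha<1$. A randomized algorithm, polynomial in $N$, $1/\varepsilon$ and $\log(1/\alpha)$, constructs one 0-1 knapsack problem. With probability at least $1-\alpha$, each of its optimal solutions encodes a first selection $A$ with $V(A)\le(1+\varepsilon)V^*$.*

(b) *Fix $T\ge3$ and $0<\delta<1$. Approximating $V^*$ within a factor $2^{N^{1-\delta}}$ is $\Sigma_2^p$-hard, even if all $p_i=0$. A $2^{N^{1-\delta}}$-transformation for horizon $T$ implies $\mathrm{PH}=\mathrm{BPP}^{\mathrm{NP}}$, so that the polynomial hierarchy collapses.*

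The counting hierarchy consists of the classes $\mathrm C_0=\mathrm P$ and $\mathrm C_{k+1}=\mathrm{PP}^{\mathrm C_k}$.

**Proposition 2.2 (Exact Solution).** *For every fixed $T\ge1$, deciding whether $V^*$ is at most a given rational is $\mathrm{NP}^{\mathrm C_{T-1}}$-complete under polynomial-time many-one reductions. Finding an optimal first selection is also hard for this class. Both hardness statements hold with all $p_i=0$ and $q_i\in\{1/2,1\}$.*

Thus horizons $1,2,3,\dots$ correspond to $\mathrm{NP},\ \mathrm{NP}^{\mathrm{PP}},\ \mathrm{NP}^{\mathrm{PP}^{\mathrm{PP}}},\dots$

**Corollary 2.3.** *A $1$-transformation for any fixed horizon $T\ge2$ implies $\mathrm{PH}=\mathrm{BPP}^{\mathrm{NP}}$.*

### 2.2 Index Rules

An *index rule* gives item $i$ at epoch $s$ a real value $v(c_i,p_i,q_i,w_i,T_i,s)$. The function $v$ is arbitrary and may also depend on the horizon and the capacities. When run with capacity $W'$, the rule selects available items of maximum total value and of weight at most $W'$. Among items of equal value and weight, lower-numbered items are preferred. The MPI heuristic is an index rule. We compare such rules with $V^*$, the optimum for the original capacity $W$.

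**Proposition 2.4 (Capacity Threshold).** *Fix $T\ge2$ and $W\ge1$.*

(a) *Let $W\le W'<TW$. For every index rule and every $\rho$, there is a unit-weight instance on which the rule, run with capacity $W'$, has expected cost greater than $\rho V^*$.*

(b) *With capacity $TW$, the rule with values*
$$v_i(s)=c_i(q_i-p_i)\,p_i^{\,T_i-s-1}\qquad(0^0=1)\tag{1}$$
*has expected cost at most $V^*$ on every instance.*

Up to a factor common to all items, (1) is the numerator of the MPI formula in [10].

## 3 Approximate Transformations

### 3.1 Circuits as Knapsack Problems

We first record a form of the classical digit encoding [13]. Let a circuit of NAND gates compute an integer function $h$ of $n$ bits. Number its nodes consecutively, with the inputs as $0,\dots,n-1$, and assume that every input feeds a gate. Let $z_j$ be the bit at node $j$. Writing the output in two's complement gives $h=\sum_j\ell_jz_j$ for integers $\ell_j$.

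Introduce further binary variables $u_j,e_j$ and one equation per node:
$$u_j+z_j=1\quad\text{for an input }j,\qquad z_{j'}+z_{j''}+2z_j+e_j=3\quad\text{for a gate }j\text{ fed by }j',j''.$$
The *weight* of a variable is the integer whose $j$th decimal digit is its coefficient in equation $j$. Form $W$ in the same way from the right-hand sides. Extend $\ell$ by zero to the new variables, and put $\Lambda=2\sum_j|\ell_j|+1$. Note that $u_j$ weighs $10^j$, while every other variable weighs between $10^n$ and $W$.

**Lemma 3.1.** *The sets of variables of weight exactly $W$ correspond bijectively to the inputs of the circuit, and $\ell$ sums to $h$ on each such set. For values $\Lambda w+\ell$ and capacity $W$, the optimal knapsack solutions correspond to the maximizers of $h$.*

*Proof.* The coefficients of an equation sum to at most 5, so there are no carries. Sets of weight $W$ are therefore the supports of solutions of the equations. Given $z_{j'}$ and $z_{j''}$, a gate equation has exactly one solution, and in it $z_j=\mathrm{NAND}(z_{j'},z_{j''})$. A set lighter than $W$ loses at least $\Lambda$ in value, which $\ell$ cannot compensate. ∎

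### 3.2 Two Periods

We use two fully polynomial approximation schemes with relative error. The first computes $\Pr(\sum_iX_i\le C)$ for independent nonnegative integer variables with given finite distributions [14]. The second solves the minimization knapsack problem [6].

*Proof of Proposition 2.1(a).* Fix a feasible $A$, and let $\pi_i=p_i$ for $i\in A$ and $\pi_i=q_i$ otherwise. Number the items with deadline 2 as $1,\dots,n$, in nonincreasing order of $d_i=c_i(q_i-p_i)$, and put $d_{n+1}=0$. Each belongs independently, with probability $\pi_i$, to the set $S$ available at epoch 1. Then
$$V(A)=\sum_{T_i=1}c_i\pi_i+\sum_{T_i=2}c_i\pi_ip_i+\mathbb E\,\kappa(S),\qquad \kappa(S)=\min_{B\subseteq S,\ w(B)\le W}d(S\setminus B).$$
The last expectation may come from rare events, so we condition on them.

Let $E_j$ be the event $w(S\cap\{1,\dots,j\})>W$. Let $\theta=d_j$ for the least $j$ such that $E_j$ occurs, and let $\theta=0$ if there is none. For that $j$, some item of $S$ numbered at most $j$ must be left out, while those numbered below $j$ fit. Thus $\theta\le\kappa\le n\theta$. Since $\theta=\sum_j(d_j-d_{j+1})\mathbf 1_{E_j}$,
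$$\mathbb E\,\kappa=\sum_{j:\,\Pr(E_j)>0}(d_j-d_{j+1})\,\Pr(E_j)\,\mathbb E[\kappa/\theta\mid E_j].\tag{2}$$

The event $E_j$ is an upper bound on the weight of the *missing* items among the first $j$. The first scheme therefore approximates its probability, also after any membership indicators have been fixed. Drawing the indicators one at a time, as in [11], we can sample $S$ given $E_j$ within any inverse-polynomial total variation distance.

The second scheme approximates $\kappa/\theta$, which lies in $[1,n]$. By Hoeffding's inequality, polynomially many samples estimate each conditional mean in (2) with small relative error. All terms are nonnegative. We thus estimate $V(A)$ within a factor $1\pm\varepsilon/3$, with failure probability at most $\alpha2^{-I}$. A nonzero $V(A)$ is at least $2^{-\mathrm{poly}(N)}$, so the estimates can be taken to be integer multiples of a common unit.

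Now draw the random bits once. With probability at least $1-\alpha$, they give accurate estimates for all feasible $A$ simultaneously. With these bits fixed, the estimate is computed from $A$ by a circuit of polynomial size. Let $h(A)$ be minus the estimate, in the common unit, and give infeasible sets a still smaller value. Apply Lemma 3.1. Every maximizer satisfies $V(A)\le\frac{1+\varepsilon/3}{1-\varepsilon/3}V^*\le(1+\varepsilon)V^*$. ∎

### 3.3 Three Periods

In the next reduction, rare survivals act as an opponent with a budget. The policy can afford to waste one unit of space unless the surviving items have one particular total weight.

Let $\varphi(x,y)$ be a CNF formula with $m$ clauses of three literals each, where $x\in\{0,1\}^n$ and $n\ge1$. Call $x$ *blocking* if $\varphi(x,\cdot)$ is unsatisfiable. Deciding whether a blocking $x$ exists is $\Sigma_2^p$-complete [18].

Number the literal occurrences $1,\dots,\nu$, where $\nu=3m$. A *conflict for $x$* is a pair of occurrences in the same clause, a pair of complementary occurrences, or a single occurrence of an $x$-literal that is false under $x$. Then $x$ is blocking if and only if every set of $m$ occurrences contains a conflict for $x$.

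**Coins.** Put
$$\sigma_v=v+2\nu v^2,\quad J=\sum_{v=1}^{\nu}\sigma_v,\quad M=J+1,\quad P=(\nu+1)M,\quad b=P+mM+J.$$
Occurrence $v$ has a *literal coin* of size $a_v=M+\sigma_v$. There are also *padding coins* of sizes $P,P+1,\dots,P+J$. The number of coins and their sizes are polynomial in $m$.

**Lemma 3.2.** (i) *A set of coins of total size $b$ contains exactly $m$ literal coins. Any $m$ literal coins extend to such a set by adding one padding coin.* (ii) *If $K$ consists of one or two literal coins, no other set of coins has size $a(K)$.*

*Proof.* The literal coins have total size below $P$, and $P\le b<2P$. A set of size $b$ therefore has exactly one padding coin, of size $P+j$ say. If its literal coins form the set $S$, then
$$(|S|-m)M=J-j-\sigma(S)\in[-J,J],$$
so $|S|=m$. Conversely, given $S$, take $j=J-\sigma(S)$.

For (ii), a set of size $a(K)<P$ has no padding coin. Division by $M$ determines its cardinality and its $\sigma$-sum. This identifies a singleton. For a pair $\{u,v\}$, division of the $\sigma$-sum by $2\nu$ determines $u+v$ and $u^2+v^2$, hence the pair. ∎

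**The instance.** All items have $p_i=0$. Let $\eta=2^{-L}$, with $L$ chosen below. Coin $i$ is an item of weight $2a_i$, with $q_i=\eta^{a_i}$, cost $1/q_i$ and deadline 3. Every other item has $q_i=1$ and cost 1. Let $D$ be the total weight of the coins plus 2, and put
$$D_j=11^jD,\qquad R_0=5\sum_{j=1}^nD_j,\qquad R_1=3R_0.$$
The other items are of three kinds.

- *Choice items*, with deadline 3. Variable $x_j$ has four of them, of weights $D_j,2D_j,3D_j,4D_j$.
- *Keys*, with deadline 3. Each set $K$ that is a conflict for some $x$ has a key of weight $R_1-f(K)-2a(K)$. Here $f(K)$ is $0$ for a pair, $D_j$ for an occurrence of $x_j$, and $2D_j$ for an occurrence of $\neg x_j$. There are also three *default keys* of weight $R_1-1$.
- *Fillers* $F_0,F_1$. Filler $F_s$ has weight $W-R_s$ and deadline $s+1$.

The capacity is $W=\Omega-R_0-R_1+2b$, where $\Omega$ is the total weight of the choice items and keys. The default keys ensure $W>R_0+R_1$, so the fillers do not fit together. Every key weighs more than $2R_0$. Hence no key fits beside $F_0$, and at most one fits beside $F_1$.

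The choice weights produce no carries in base 11. A set of choice items therefore weighs $R_0$ exactly when it contains, for each $j$, either $\{D_j,4D_j\}$ or $\{2D_j,3D_j\}$ and nothing else. Such a set, together with $F_0$, is said to *encode* $x$, where $x_j=0$ if $\{D_j,4D_j\}$ remains and $x_j=1$ otherwise.

**Lemma 3.3.** *Suppose the first selection encodes $x$, and let $S$ be the set of coins available at epoch 1. The space $R_1$ beside $F_1$ can be filled exactly if and only if $S$ contains a conflict for $x$.*

*Proof.* The remaining choice items and the coins weigh less than $R_0+D<R_1$, so a key is needed. Their weights are even, so it cannot be a default key. Beside the key of $K$, they must supply weight $f(K)+2a(K)$. Reducing modulo $D$, the coins must supply exactly $2a(K)$, so they form $K$ by Lemma 3.2(ii). The remaining choice items can supply $f(K)$ exactly when $K$ is a conflict for $x$. ∎

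*Proof of Proposition 2.1(b).* Say that a run *fails* if some $F_s$ is not selected at epoch $s$, or if an available item is left out at epoch 2. In the first case a filler perishes. In the second, each item left out costs 1 in expectation. A run that does not fail costs nothing. The expected cost of a policy thus lies between $\Pr(\text{fail})$ and $I\Pr(\text{fail})$.

Suppose both fillers are selected on time. Let $r_s$ be $R_s$ minus the weight of the choice items and keys selected at epoch $s$. Let $S_s$ be the set of coins available at epoch $s$. All available items fit at epoch 2 if and only if
$$r_0+r_1+2a(S_2)\le2b.\tag{3}$$

*Let $A$ encode a blocking $x$*, so that $r_0=0$. Continue as follows, selecting $F_1$ at epoch 1 and everything at epoch 2 if possible.

- If $a(S_1)=b$, then $S_1$ has $m$ literal coins and contains a conflict $K$. Fill $R_1$ exactly, using $K$. Then $r_1=2a(K)$ and $a(S_2)\le b-a(K)$, so (3) holds.
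- If $a(S_1)\ne b$, add only a default key, so that $r_1=1$. Failure requires $a(S_2)\ge b$, and hence $a(S_1)\ge b+1$.

In the second case a given pair $S_2\subseteq S_1$ has probability at most $\eta^{a(S_1)+a(S_2)}$, and there are at most $3^I$ pairs. Therefore
$$V(A)\le I\,3^I\eta^{2b+1}.\tag{4}$$

*Let $A$ be any other first selection.* If it omits $F_0$, the run fails. If it contains $F_0$ but encodes no assignment, then $r_0\ge D>2b$, and the run again fails.

It remains to consider an $A$ that encodes a non-blocking $x$. By Lemma 3.2(i), some set $S$ of size $b$ contains no conflict for $x$. If $\eta\le1/(2I)$, then $\Pr(S_1=S)\ge\eta^b/2$. On this event, suppose the policy selects $F_1$, and let $S'\subseteq S$ be the coins it selects. Lemma 3.3 gives $r_1\ge2a(S')+1$. With probability at least $\eta^b$, all of $S\setminus S'$ survives, and (3) is violated. In every case,
$$V(A)\ge\eta^{2b}/2.\tag{5}$$

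The bounds (5) and (4) have ratio $2^L/(2I3^I)$. Here $I$ is polynomial in $|\varphi|$ and independent of $L$, while $N\le L\cdot\mathrm{poly}(|\varphi|)$. A sufficiently large polynomial $L$ makes the ratio exceed $2^{N^{1-\delta}}$. This proves hardness.

If a blocking assignment exists, a $2^{N^{1-\delta}}$-transformation must return one with probability at least $2/3$. Its knapsack problems can be solved with an NP oracle, and one further query checks that the assignment is blocking. Hence $\mathrm{NP}^{\mathrm{NP}}\subseteq\mathrm{BPP}^{\mathrm{NP}}$. The implication $\mathrm{NP}\subseteq\mathrm{BPP}\Rightarrow\mathrm{PH}=\mathrm{BPP}$ [22] holds relative to every oracle, and gives $\mathrm{PH}=\mathrm{BPP}^{\mathrm{NP}}$.

For $T>3$, add one item with weight $W$, deadline $T$, $p=0$ and $q=c=1$. It can be selected at the last epoch, so (4) and (5) are unchanged. ∎

## 4 Exact Transformations

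We identify a language with its characteristic function, and write $[\cdot]$ for the truth value of a statement. We use two known results.

- **Torán [20].** For $k\ge1$, every $B\in\mathrm C_k$ has a $B'\in\mathrm C_{k-1}$ such that $\omega\in B$ exactly when $(\omega,y)\in B'$ for more than half of the strings $y$ of a fixed polynomial length. Every $L\in\mathrm{NP}^{\mathrm C_k}$ has a $B\in\mathrm C_k$ such that $\omega\in L$ exactly when $(\omega,z)\in B$ for some string $z$ of a fixed polynomial length.
- **Toda [19].** Relative to every oracle, $\mathrm{PH}\subseteq\mathrm{PP}^{\mathrm{PH}}\subseteq\mathrm P^{\mathrm{PP}}$.

### 4.1 Games of Known Value

In a *$k$-round game*, a player chooses strings $x_0,\dots,x_k$. A fresh uniform string $y_s$ is revealed just before $x_s$ is chosen, for $1\le s\le k$. The payoff is an integer computable in polynomial time from the input and the play. String lengths are polynomial and depend only on the input length. The *value* is the greatest expected payoff.

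Azar and Micali [1] capture the counting hierarchy by such games, using scoring rules that reward truthful counts. We also need the value to be known in advance. For this we use a two-sample score, of the kind studied in [3].

**Lemma 4.1.** *For fixed $k$ and $L\in\mathrm{NP}^{\mathrm C_k}$, there is a $k$-round game with input $\omega$ whose value is $L(\omega)$. Every optimal first move begins with the bit $L(\omega)$.*

*Proof.* We first construct, for each $B\in\mathrm C_k$, a $k$-round game $G(\omega,b)$ whose value is 0 if $b=B(\omega)$ and at most $-1$ otherwise. For $k=0$, the payoff is $-[b\ne B(\omega)]$.

For $k\ge1$, take $B'$ as above, with its games $G'$. Let $M$ be the number of strings $y$, and let $t$ be the number with $(\omega,y)\in B'$. The player first names an integer $0\le r<2M$. Two independent strings $y,y'$ are revealed. The player then names bits $a,a'$ and, beginning in the same move, plays $G'((\omega,y),a)$ and $G'((\omega,y'),a')$ side by side with independent randomness. If their payoffs are $g,g'$, the total payoff is
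$$-\big[b\ne[r>M/2]\big]-(r-Ma)(r-Ma')+9M^2(g+g').$$
The middle term has absolute value at most $4M^2$. It is therefore optimal to name $a=B'(\omega,y)$ and $a'=B'(\omega,y')$, after which both subgames have value 0. By independence, the value given $r$ is
$$-\big[b\ne[r>M/2]\big]-(r-t)^2.$$
Maximizing over $r$ completes the induction.

For $L$, take the corresponding $B\in\mathrm C_k$. The player names $b$ and $z$, begins $G((\omega,z),b)$ in the same move, and receives $b$ plus twice its payoff. If $\omega\in L$, then $b=1$ achieves 1 and $b=0$ achieves at most 0. Otherwise $b=0$ achieves 0 and $b=1$ achieves at most $-1$. ∎

Perishable items reveal their randomness gradually, starting at epoch 0. Accordingly, a *decay game* starts with a set $S_0$ of coins. The set $S_s$ keeps each coin of $S_{s-1}$ independently with probability $1/2$. The player sees $S_s$ before move $s$. The payoff depends only on the moves and on the final set $S_k$.

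**Lemma 4.2.** *Lemma 4.1 also holds for decay games.*

*Proof.* Let $g$ be the payoff in Lemma 4.1, with all $y_s$ padded to length $m$. Use disjoint groups $Y_1,\dots,Y_k$ of $m$ coins. Let $E$ be the event that $Y_s\subseteq S_{s-1}$ for every $s$, so that $\Pr(E)=2^{-mk(k-1)/2}$.

Define $\gamma(x,S_1,\dots,S_k)$ to be $g/\Pr(E)$ on $E$, with $y_s$ read from $S_s\cap Y_s$, and 0 off $E$. Given $E$, each $y_s$ is uniform and independent of $S_0,\dots,S_{s-1}$. Backward induction under this conditioning shows that maximizing $\mathbb E\gamma$ gives the original value and the original optimal first moves.

To remove the dependence on earlier sets, let move $s\ge1$ include a report $\hat S_s\subseteq S_0$. Put $\lambda_{si}=[i\in\hat S_s]$ and $\xi_{si}=2^{k-s}[i\in S_k]$. Let $\Gamma$ be an explicit integer bound on $|\gamma|$, and use the payoff
$$h=\gamma(x,\hat S_1,\dots,\hat S_k)+2\Gamma\sum_{s=1}^k\sum_{i\in S_0}\big(2\lambda_{si}\xi_{si}-\lambda_{si}-\xi_{si}\big).$$
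Given the history at move $s$, the mean of $\xi_{si}$ is $[i\in S_s]$. The double sum thus has mean $-\sum_s\mathbb E|\hat S_s\triangle S_s|$. False reports increase $\gamma$ by at most $2\Gamma$. Hence $\mathbb Eh\le\mathbb E\gamma(x,S_1,\dots,S_k)$, with equality for truthful reports. ∎

### 4.2 From Games to Items

*Proof of Proposition 2.2.* The case $T=1$ is the knapsack problem, so let $k=T-1\ge1$.

*Membership.* We use induction on $T$. All optimal costs and their summands are integer multiples of $1/Q$, where $Q$ is the $T$th power of the product of all input denominators. Given $A$ and the set of first-period survivors, what remains is an instance of horizon at most $T-1$. Its optimum can be found by binary search with an $\mathrm{NP}^{\mathrm C_{k-1}}$ oracle. Summing over survivor sets shows that $QV(A)$ is a #P function relative to that oracle. By Toda's theorem it is computable in polynomial time with a $\mathrm C_k$ oracle. It remains only to guess $A$.

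*Hardness.* Let $L\in\mathrm{NP}^{\mathrm C_k}$. Apply Section 3.1 to the payoff $h$ of the decay game for an input $\omega$. Order the $n$ circuit inputs as follows: the bits of moves $0,\dots,k-1$, then the bits $[i\notin S_k]$ for the coins, then the bits of move $k$. Take the capacity $W$ and the constant $\Lambda$ from that section.

Each variable becomes an item of the same weight, with deadline $T$. If $j$ is a bit of a move $s<k$, call $u_j$ a *memory item*. If $j$ is the input of a coin, call $u_j$ a *coin item*. Add the following items for each $s<k$:

- for each bit $j$ of move $s$, a *twin* of weight $10^j$ and deadline $s+1$;
- a filler $F_s$ of weight $W-R_s$ and deadline $s+1$, where $R_s$ is the sum of $10^j$ over the bits of move $s$.

All items have $p=0$. Coin items have $q=1/2$, and the others have $q=1$. Fillers, memory items and coin items are *mandatory*. Every other item costs $\Lambda w+\ell>0$, with $\ell=0$ for twins. If these costs sum to $H$, each mandatory item costs $2^{nk+2}H$.

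Call a deterministic policy *proper* if it always selects $F_s$ at epoch $s<k$, and all available memory and coin items at epoch $k$. Proper policies exist and cost at most $H$. No two fillers fit together, and every possible history up to epoch $k$ has probability at least $2^{-nk}$. An improper policy therefore loses a mandatory item with probability at least $2^{-nk-1}$, and costs at least $2H$. So optimal deterministic policies are proper.

Only memory items and twins fit beside a filler. Under a proper policy, the available coin items thus follow the process $S_0,\dots,S_k$. Let $U$ be the total unused capacity over all epochs, and let $X$ be the last selection. Let $\Omega$ be the total weight of all items. The weight that perishes is $\Omega-(TW-U)-w(S_0\setminus S_k)$. Consequently the expected cost is
$$K_0+\mathbb E[\Lambda U-\ell(X)],\qquad K_0=\Lambda\big(\Omega-TW-(1-2^{-k})w(S_0)\big)+\sum_j\ell_j.\tag{6}$$

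An exact fill at epoch $s<k$ consists of $F_s$ and, for each bit $j$ of move $s$, either $u_j$ or its twin. Read the selection of $u_j$ as the bit 1. Then $u_j$ is available at epoch $k$ exactly when the bit is 0, in agreement with $u_j+z_j=1$. Coin items agree with their equations in the same way. By Lemma 3.1, the exact fills at epoch $k$ now correspond to the choices of move $k$, and they have $\ell(X)=h$. Every strategy is therefore realized by a proper policy with $U=0$ and cost $K_0-\mathbb Eh$.

Conversely, a proper policy defines a strategy that copies it until capacity is first wasted and plays arbitrarily from then on. On a run with $U\ge1$, the choice of $\Lambda$ gives $\Lambda U-\ell(X)>-h$. By (6), optimal policies waste nothing and play optimal strategies. Hence $V^*=K_0-L(\omega)$, and every optimal first selection reveals $L(\omega)$. ∎

*Proof of Corollary 2.3.* A $1$-transformation would give $\mathrm{PP}\subseteq\mathrm{BPP}^{\mathrm{NP}}$. Then $\mathrm{PH}\subseteq\mathrm P^{\mathrm{PP}}\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\mathrm{PH}$. ∎

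## 5 Capacity Needed by Index Rules

We couple all policies through independent uniform variables $\zeta_{is}$ on $[0,1]$. Item $i$ survives period $s$ if $\zeta_{is}<p_i$ when selected, or if $\zeta_{is}<q_i$ when not. Let $N_s$ be the set of items that would be available at epoch $s$ if nothing were ever selected.

### 5.1 Below the Threshold

The example uses items that disappear so quickly that selecting them before their last epoch is almost useless. A rule must rank them against durable items without knowing how many of each there are.

*Proof of Proposition 2.4(a).* Let $n$ be a large integer. All items have weight 1 and $p=0$. A *durable* item has $q=c=1$ and deadline $T$. For $0\le s\le T-2$, an item of *type $s$* has $q=n^{-2}$, deadline $s+1$ and cost $n^2\lambda_s$, where $\lambda_s=n^{4(s-T)}$. Leaving it out at epoch $s$ costs $\lambda_s$ in expectation.

With unit weights, the rule selects an initial segment, of length at most $W'$, of the available items ranked by value. Number the durable items first. Let $\tau$ be the first epoch $s\le T-2$ at which a durable item has at least the value of an item of type $s$. If there is none, put $\tau=T-1$. This number does not depend on how many items of each kind we include.

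For each $r<\tau$, include $n^{2r+1}$ items of type $r$. The number $Z_r$ of them in $N_r$ is binomial with mean $n$. Let $E$ be the event that $Z_r\ge TW'$ for all $r<\tau$. By Chebyshev's inequality, $\Pr(E)\ge1/2$ for large $n$. On $E$, at least $W'$ items of type $r$ are available to the rule at epoch $r$, and they outrank the durable items. So no durable item is selected before epoch $\tau$. A policy that ignores the items of types $r<\tau$ pays only $\sum_{r<\tau}n\lambda_r$ for them.

*Case $\tau=T-1$.* Include $TW$ durable items. On $E$ the rule loses at least one, so its expected cost is at least $1/2$. A policy with capacity $W$ can select them all, so $V^*=O(n^{-7})$.

*Case $\tau=0$.* Include $TW-1\ge W'$ durable items and one item of type 0. The rule leaves the latter out and has positive cost, whereas $V^*=0$.

*Case $1\le\tau\le T-2$.* Include $TW-1$ durable items and $n^{2\tau-1}$ items of type $\tau$. The number $Z$ of the latter in $N_\tau$ has mean $1/n$ and is independent of $E$. On $E$, the rule selects none of them at epoch $\tau$. It makes at most $TW'$ earlier selections, and each removes one of these $Z$ items with conditional probability at most $n^{-2}$. Its expected cost is therefore at least
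$$\lambda_\tau\Big(\frac1{2n}-\frac{TW'}{n^2}\Big).$$
A policy with capacity $W$ can reserve one place at epoch $\tau$ for type $\tau$ and use its other $TW-1$ places for the durable items. Since $\mathbb E(Z-1)^+\le\mathbb E[Z(Z-1)]\le n^{-2}$,
$$V^*\le\lambda_\tau\big(n^{-2}+Tn^{-3}\big).$$

In each case the rule costs more than $\rho V^*$ once $n$ exceeds a bound depending only on $\rho$, $T$ and $W'$. ∎

### 5.2 At the Threshold

*Proof of Proposition 2.4(b).* Consider any policy, with any capacity. Let $\Phi_s$ be the cost incurred up to time $s$, plus the sum of $c_ip_i^{T_i-s}$ over the items available at epoch $s$. Then $\Phi_T$ is the total cost. A selected item contributes 0 to the conditional mean of $\Phi_{s+1}-\Phi_s$, and an available item left out contributes $v_i(s)$. The expected cost is thus
$$\sum_ic_ip_i^{T_i}+\sum_{s=0}^{T-1}\mathbb E\big[\text{total value of the available items left out at epoch }s\big].\tag{7}$$

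Fix the variables $\zeta_{is}$. Let $X$ be the set of items ever selected by an optimal policy for capacity $W$, so that $w(X)\le TW$. At epoch $s$, all of $N_s\setminus X$ is available to that policy and is left out.

The set $A_s$ available to rule (1) is contained in $N_s$, and $A_s\cap X$ fits in capacity $TW$. The rule solves its knapsack problem optimally, so it leaves out at most the value of $A_s\setminus X\subseteq N_s\setminus X$. The values are nonnegative. Each term of (7) is therefore no larger for the rule than for the optimal policy. ∎
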